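\documentclass{amsart}
\usepackage{amssymb,mathrsfs,paralist}
\newcommand{\RR}{\mathbb R}
\newcommand{\CC}{\mathbb C}
\newcommand{\QQ}{\mathbb Q}
\newcommand{\ZZ}{\mathbb Z}
\newcommand{\N}{\mathbb N}
\newcommand{\Qm}{\mathcal Q}
\newcommand{\cT}{\mathcal T}
\newcommand{\cH}{\mathcal H}
\newcommand{\cC}{\mathcal C}
\newcommand{\cJ}{\mathcal J}
\newcommand{\sL}{\mathscr L}
\newcommand{\Bc}{\mathrm B}
\newcommand{\sos}{\mathrm{sos}}
\newcommand{\size}{\operatorname{size}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{cor}[theorem]{Corollary}
\newtheorem{condition}[theorem]{Condition}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\begin{document}
\title[Divergence of minimizers of SDP relaxations]
{Divergence of minimizers of semidefinite programming relaxations
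for linear semi-infinite polynomial programming}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
This paper studies the minimizers of the semidefinite programming (SDP)
relaxations of linear semi-infinite polynomial programming (LSIPP) problems.
Under the Archimedean and Slater conditions, and for a compact feasible set, a
subsequence of them converges to an optimal solution. We show that the whole
sequence can behave arbitrarily. We construct a one-parameter family of such
problems, whose index set is a smooth but disconnected real algebraic set and
whose optimal set is a cube. The optimal values of the relaxations converge
exponentially fast. Yet, for a suitable parameter, their minimizers are
eventually unique and follow any prescribed sequence of rational points of the
cube, up to repetitions and an exponentially small error. Hence every nonempty
closed subset of the optimal set occurs as their set of cluster points, and
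they can converge arbitrarily slowly. For rational data, their convergence is
undecidable and their limit can be noncomputable. In the end, we transfer the
construction to Chebyshev approximation.
\end{abstract}
\maketitle

\section{Introduction}
We are concerned with the {\itshape linear semi-infinite polynomial
programming} (LSIPP) problem
\[
(P)\qquad
\left\{\begin{aligned}
p^*:=\inf_{x\in\RR^m}&\ c^Tx\\
\text{s.t.}&\ a(y)^Tx+b(y)\ge0,\quad\forall y\in S,
\end{aligned}\right.
\]
with data $c\in\RR^m$, $a\in\RR[Y]^m$, $b\in\RR[Y]$ and index set
$S=\{y\in\RR^n\mid g(y)\ge0,\ \forall g\in G\}$, where $G\subset\RR[Y]$ is
finite. Guo and Sun \cite{GS} approximate $(P)$ by the {\itshape semidefinite
programming} (SDP) relaxations
\[
(P_k)\qquad p_k^{\sos}:=\inf_{x\in\RR^m}\ c^Tx\quad\text{s.t.}\quad
a(Y)^Tx+b(Y)\in\Qm_k(G),
\]
where $\Qm_k(G)$ is the $k$-th truncated quadratic module of $G$. They prove
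that $p_k^{\sos}\to p^*$ under the Archimedean and Slater conditions, and they
bound the error by means of \cite{NS}. The first advantage they claim for
$(P_k)$ over the dual moment relaxations of \cite{Lasserre} is that it
delivers approximate minimizers. This matters in functional approximation,
where $x$ is the vector of coefficients being sought. Their guarantee for these
points is that a {\itshape subsequence} converges when the feasible set is
bounded \cite[Section 3.1]{GS}. We ask whether more is true.

The convergence of optimal values is by now well understood. Polynomial rates
were obtained in \cite{BM}, and in \cite{STL} for generalized moment problems.
The optimal worst-case rate $(\log k)^4/k^2$ for polynomial optimization was
recently announced, with formal proofs, in \cite{Opt}. Finite convergence
holds under suitable optimality conditions \cite{HNY}. For optimizers,
Schweighofer \cite{Schweighofer} and Gamertsfelder and Mourrain \cite{GM}
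prove convergence on the moment side when the optimal solution is unique, and
Schlosser \cite{Schlosser} bounds the distance from pseudo-moments to measures
supported on the optimal set. These results leave open whether the sequence of
optimizers converges when there are several optimal solutions, as can happen
in multivariate Chebyshev approximation. We know of no earlier work that
settles this for $(P_k)$.

Other approximation schemes suggest a positive answer. Divergent examples are
known for best $L^p$ approximations as $p\to\infty$ \cite{Descloux} and for
central paths of smooth convex programs \cite{GGK,BP}, but they use specially
constructed functions. The central path of an SDP problem, being
semialgebraic, always converges \cite{HKR}.

In this paper, we show that the answer is negative in a strong sense. For each
$r\ge1$ we construct a family of LSIPP problems depending on one real parameter
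$\theta$. All of them satisfy the Archimedean and Slater conditions, and have a
compact feasible set and the optimal set $[-1,1]^r\times\{0\}$. For large $k$,
the error $p_k^{\sos}-p^*$ is at most $2^{-k}$, and so is the distance from any
minimizer of $(P_k)$ to the optimal set. Nevertheless, the following holds.
First, given any sequence of rational points of $[-1,1]^r$, there is a $\theta$
such that, from some order on, $(P_k)$ has a unique minimizer whose first $r$
coordinates run through that sequence, each term being repeated finitely often
(Theorem~\ref{th::main}). Second, as a consequence, the minimizers can have any
nonempty closed subset of the optimal set as their set of cluster points, and
they can converge more slowly than any prescribed rate
(Corollary~\ref{cor::cluster}). Third, for rational data, convergence is
undecidable, and the possible limits are exactly the limit computable points of
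the optimal set (Corollary~\ref{cor::rational}). Our index sets are compact
manifolds, but they are disconnected, of large dimension, and described by
redundant equations. The results concern exact minimizers.

The proof rests on a fact of independent interest. On a suitable manifold,
P\'olya's linear programming hierarchy is {\itshape exactly} a face of the sums
of squares hierarchy, at every order (Proposition~\ref{prop::face}). This lets
$(P_k)$ solve a prescribed minimax problem over the integer points of a simplex
of size $k$ (Theorem~\ref{th::simulation}). Several ingredients come from
earlier work. Nonreal intersection points of real curves are a known
obstruction to sums of squares \cite{Plaumann}. Our exact computation for two
circles is modeled on Henrion's solution of Stengle's example \cite{Henrion},
which pairs a trigonometric identity with an explicit dual functional. The link
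between Hermitian squares and P\'olya's theorem is classical, see \cite{CD},
and so is the formula for P\'olya's coefficients, see \cite{PR}. The last step
uses the solution of Hilbert's tenth problem \cite{Mat}.

Section~\ref{sec::pre} fixes notation and collects some preliminaries.
Section~\ref{sec::main} contains the construction and the main theorem.
Rational data and Chebyshev approximation are treated in
Section~\ref{sec::ext}, and Section~\ref{sec::con} concludes.

\section{Notation and Preliminaries}\label{sec::pre}
We write $\N=\{0,1,2,\ldots\}$. For $j,\beta\in\N^s$, put
$|j|=j_1+\cdots+j_s$ and
$j^{\underline\beta}=\prod_i j_i(j_i-1)\cdots(j_i-\beta_i+1)$, and let
$\binom{|j|}{j}$ be the multinomial coefficient. The cone $\Qm_k(G)$ consists
of the polynomials $\sum_{g\in G\cup\{1\}}\sigma_gg$ with each $\sigma_g$ a sum
of squares and $\deg(\sigma_gg)\le2k$. The union $\Qm(G)$ of these cones is
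{\itshape Archimedean} if it contains some $h$ for which $\{h\ge0\}$ is compact.
It then contains every polynomial that is positive on $S$ \cite{Putinar}. A
{\itshape minimizer} of $(P_k)$ always means the vector $x$, without the
multipliers $\sigma_g$. All our problems will satisfy the hypotheses used in
\cite{GS}.

\begin{condition}\label{con::std}
The module $\Qm(G)$ is Archimedean, the feasible set of $(P)$ is compact, and
there is a Slater point, i.e., some $\bar x$ with $a(y)^T\bar x+b(y)>0$ for all
$y\in S$.
\end{condition}

\subsection{Sums of squares on real algebraic sets}
For a real algebraic set $V$, let $\Sigma_k(V)$ be the cone of functions on $V$
that are sums of squares of polynomials of degree at most $k$. The next lemma
merges several constraints into one without shifting the order.

\begin{lemma}\label{lem::merge}
Let $V$ be a nonempty compact real algebraic set in which the rational points
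are dense, and let $T\ge1$. There are a finite set $G$ of rational polynomials
and a linear map $(f_1,\ldots,f_T)\mapsto f$ on polynomials, defined over
$\QQ$, such that:
\begin{enumerate}[\upshape(i)]
\item $\Qm(G)$ is Archimedean, $S$ is a disjoint union of $T$ affine copies of
$V$, and $f$ equals $f_l$ on the $l$-th copy;
\item if $2k$ is at least the degree of $f$ and of all $g\in G$, then
$f\in\Qm_k(G)$ if and only if $f_1,\ldots,f_T\in\Sigma_k(V)$.
\end{enumerate}
\end{lemma}
\begin{proof}
Take $T$ blocks of variables $(e_l,Y^{(l)})$. Let $V_l$ be the set where
$e_l=1$, $Y^{(l)}\in V$ and all other blocks vanish. Put $S=\bigcup_lV_l$ and
$f=\sum_le_lf_l(Y^{(l)})$. If $\deg q\le k$ and $k\ge1$, then
$q(Y^{(l)})-q(0)+q(0)e_l$ has degree at most $k$, equals $q$ on $V_l$ and
vanishes on the other copies. Hence $f\in\Sigma_k(S)$ if and only if all
$f_l\in\Sigma_k(V)$.

Rational points are dense in $S$, so its vanishing ideal has a rational
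Gr\"obner basis $\{h_i\}$ for a graded order. Let $G$ consist of all $\pm h_i$
and their products with a single variable. It defines $S$. An element of the
ideal of degree at most $2k$ is a linear combination of products $Y^\beta h_i$
of degree at most $2k$. Each such product either lies in $G$ or equals
$Y^{\beta'}g$ with $g\in G$ of even degree. In the latter case $Y^{\beta'}$ is a
difference of two squares of polynomials of degree at most $k-\deg(g)/2$. As
$G=-G$, the cone $\Qm_k(G)$ contains the ideal in degrees up to $2k$, and (ii)
follows. Finally, $-\sum_ih_i^2\in\Qm(G)$, so $\Qm(G)$ is Archimedean.
\end{proof}

\subsection{Bernstein coefficients}
Let $\Delta=\{\lambda\in\RR^s\mid\lambda\ge0,\ \sum_i\lambda_i=1\}$ and
$\nu\ge1$. A polynomial $F(\lambda)$ of degree at most $\nu$ has a unique
expansion
\begin{equation}\label{eq::bern}
F=\sum_{|j|=\nu}\Bc_j(F)\binom{\nu}{j}\lambda^j\quad\text{on }\Delta,
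\qquad\text{and}\qquad
\Bc_j(\lambda^\beta)=\frac{j^{\underline\beta}}{\nu^{\underline{|\beta|}}}\in[0,1].
\end{equation}
The second formula gives the factorial moments of the multinomial
distribution. Requiring $\Bc_j(F)\ge0$ for all $|j|=\nu$ is P\'olya's
certificate of degree $\nu$ for the nonnegativity of $F$ on $\Delta$.

\begin{lemma}\label{lem::cond}
If $\deg F\le\nu$ and $|j|=\nu$, then
$|\Bc_j(F)|\le(s\,11^s)^\nu\max_\Delta|F|$.
\end{lemma}
\begin{proof}
By Lagrange interpolation at the points $i/\nu$, a univariate polynomial of
degree at most $\nu$ that is bounded by $1$ on $[0,1]$ has coefficients bounded
by
\[
\sum_{i=0}^\nu\frac{(2\nu)^\nu}{i!\,(\nu-i)!}=\frac{(4\nu)^\nu}{\nu!}\le11^\nu.
\]
The form $\sum_j\Bc_j(F)\binom\nu j\lambda^j$ is bounded by
$s^\nu\max_\Delta|F|$ on $[0,1]^s$. Apply the univariate bound in each
variable.
\end{proof}

For $s=\sigma d$, index the variables as $\lambda_{i,h}$ with $1\le i\le\sigma$
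and $1\le h\le d$. For $j\in\N^\sigma$, let $\tilde j\in\N^s$ be the
{\itshape diagonal} index $\tilde j_{i,h}=j_i$.

\begin{lemma}\label{lem::diag}
There is a linear map, defined over $\QQ$, that assigns to each
$\Phi\in\RR[J_1,\ldots,J_\sigma]$ with $\deg\Phi\le d$ and $\Phi(0)=0$ a form
$\Phi^\sharp(\lambda)$ of degree $d$ such that
\[
\Bc_{\tilde j}(\Phi^\sharp)=\Phi(j)/(dk)^{\underline d}\qquad
\text{whenever }|j|=k\ge1.
\]
\end{lemma}
\begin{proof}
It suffices to treat a monomial $J^\beta$, say with $\beta_1\ge1$. Put
$e=d-|\beta|+\beta_1$, so that $\beta_1\le e\le d$. For $1\le h\le e$, the form
\[
\lambda_{1,1}^h\lambda_{1,2}\cdots\lambda_{1,e-h+1}
\prod_{i\ge2}\lambda_{i,1}\cdots\lambda_{i,\beta_i}
\]
has degree $d$. By \eqref{eq::bern}, its coefficient at $\tilde j$ is
$j_1^{\underline h}j_1^{e-h}\prod_{i\ge2}j_i^{\beta_i}/(dk)^{\underline d}$.
The polynomials $J_1^{\underline h}J_1^{e-h}$ have degree $e$ and vanish at $0$
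to the distinct orders $e-h+1\ge1$. So their span over $\QQ$ contains
$J_1,\ldots,J_1^e$, and in particular $J_1^{\beta_1}$.
\end{proof}

\section{Minimizers of the SDP relaxations}\label{sec::main}
In this section, we first solve one extremal problem on two circles exactly. We
then use it to embed P\'olya's hierarchy in the relaxations $(P_k)$, and finally
to control their minimizers.

\subsection{Sums of squares on two circles}
Let $\cC=\cC_1\cup\cC_2\subset\CC$, where $\cC_1$ and $\cC_2$ are the disjoint
circles $u=3-t^{-1}$ and $u=t$, with $|t|=1$. We write a function on $\cC$ as a
pair $p=(p_1,p_2)$ of functions of $t$, and $\int$ denotes the mean over
$|t|=1$. Put
\[
\ell(t)=3-t-t^{-1},\qquad \psi(u)=\tfrac13(|u-3|^2-1).
\]
Then $\psi=(0,\ell)$ on $\cC$, and $1\le\ell\le5$ for $|t|=1$. The roots of
$\ell$ are $\zeta^{\pm1}$, where $\zeta=(3+\sqrt5)/2$.

Let $\cT_K$ be the space of pairs of complex Laurent polynomials with exponents
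in $[-K,K]$ and $p_1\equiv p_2\pmod\ell$. The congruence says that $p_1$ and
$p_2$ agree at $\zeta^{\pm1}$. This space is closed under complex conjugation
of functions on $\cC$. Let $\cH_K\subset\cT_K$ be the subspace in which $p_1$
is a polynomial in $t^{-1}$ and $p_2$ is a polynomial in $t$. Then $u\in\cH_1$,
$u\psi\in\cH_2$, and
\begin{equation}\label{eq::products}
\cH_K\cH_{K'}\subseteq\cH_{K+K'},\qquad
\cH_K\overline{\cH_{K'}}\subseteq\cT_{\max\{K,K'\}}.
\end{equation}

\begin{lemma}\label{lem::span}
For $k\ge1$, the space $\cH_{2k}$ is spanned by the products of $k$ factors
taken from $\{1,u,u^2,u\psi\}$.
\end{lemma}
\begin{proof}
These products lie in $\cH_{2k}$. Given $p\in\cH_{2k}$, write
$p_1=q(3-t^{-1})$ with $\deg q\le2k$. Then $p-q(u)=(0,p_2(t)-q(t))$. The second
entry vanishes at $\zeta^{\pm1}$, so it equals $t\ell(t)h(t)$ for a polynomial
$h$ of degree at most $2k-2$. Hence $p=q(u)+u\psi\,h(u)$.
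\end{proof}

For $i\in\ZZ$, let $N_i=(\zeta^i-\zeta^{-i})/\sqrt5$. Thus $N_0=0$, $N_1=1$,
$N_{i+1}=3N_i-N_{i-1}$, and $N_{i+1}\ge2N_i$ for $i\ge0$. We have
\begin{equation}\label{eq::N}
t^{-i}\equiv N_{i+1}-N_it\pmod\ell,\qquad
N_iN_h-N_{i+1}N_{h-1}=N_{i+1-h}.
\end{equation}
Indeed, both sides satisfy the recurrence, in $i$ and in $h$ respectively, and
they agree at the indices $0$ and $1$.

\begin{lemma}\label{lem::circles}
Let $K\ge1$ and $\kappa=N_{2K}N_{2K-1}$. There are $E\in\cH_K$ and a linear
functional $\sL$ on $\cT_{2K}$ such that:
\begin{enumerate}[\upshape(i)]
\item $|E|^2=1+\kappa\psi$, $\sL(1)=1$ and $\sL(\psi)=-1/\kappa$;
\item $\sL(|p|^2)\ge0$ for all $p\in\cT_K$;
\item $4\sL(|p|^2)\ge\int|p_1|^2$ for all $p\in\cT_{K-1}$.
\end{enumerate}
\end{lemma}
\begin{proof}
Put $\rho=N_{2K}/N_{2K-1}\ge2$, $\gamma=(\rho-\rho^{-1})/2\ge3/4$ and
\[
E=\bigl(t^{-K},\ t^{K-1}(N_{2K}-N_{2K-1}t)\bigr).
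\]
By \eqref{eq::N}, $E\in\cH_K$. We have $|E_1|^2=1$ and
$|E_2|^2=\kappa(\rho+\rho^{-1}-3)+\kappa\ell$. These are congruent modulo
$\ell$, so $\rho+\rho^{-1}-3=1/\kappa$ and $|E|^2=1+\kappa\psi$.

Define linear functionals on Laurent polynomials by
\[
\Pi(t^i)=\rho^{|i|},\qquad \sL_1(t^i)=-\gamma N_{|i|},\qquad \sL_2=\Pi+\sL_1,
\]
and put $\sL(p)=\sL_1(p_1)+\sL_2(p_2)$. For every Laurent polynomial $h$,
\begin{equation}\label{eq::three}
\sL_1(\ell h)=2\gamma\int h,\qquad
\sL_2(\ell h)=-\frac{\Pi(h)}\kappa,\qquad
\Pi(|t-\rho|^2h)=(1-\rho^2)\int h.
\end{equation}
For $h=t^i$ with $i\ne0$, these follow from the recurrence for $N_i$ and from
$3-\rho-\rho^{-1}=-1/\kappa$. For $h=1$, the left sides are $2\gamma$,
$3-2\rho+2\gamma=-1/\kappa$ and $1-\rho^2$. In particular
$\sL(\psi)=-1/\kappa$, and clearly $\sL(1)=1$. This proves (i).

By the choice of $\gamma$, the formula $\sL_2(t^i)=\rho^i-\gamma N_i$ holds for
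all $i\ge-1$. So for $|i|\le K$, \eqref{eq::N} gives
\[
\sL_2(E_2t^i)=\gamma(N_{2K-1}N_{K+i}-N_{2K}N_{K+i-1})=\gamma N_{K-i}
=-\sL_1(E_1t^i).
\]
The functional $t^i\mapsto N_{K-i}$ is a linear combination of the evaluations
at $\zeta^{\pm1}$, so it takes the same value on both entries of any
$p\in\cT_K$. Hence $\sL(Ep)=0$ for all $p\in\cT_K$. Since $\sL$ commutes with
conjugation, also $\sL(\bar Ep)=0$.

Now let $p\in\cT_K$. We have $E_2(\rho)=0$, $E_2(\zeta)=\zeta^{-K}\neq0$ and
$\bar E_2(\rho)=E_2(1/\rho)\ne0$. So $\rho\ne\zeta$, and there are
$\eta,\eta'\in\CC$ such that $q=p-\eta E-\eta'\bar E$ satisfies
$q_2(\rho)=q_2(\zeta)=0$. Then $q_1(\zeta)=0$ as well. Write
$q_1=(t-\zeta)h_1$ and $q_2=(t-\zeta)(t-\rho)h_2$. Since
$|t-\zeta|^2=\zeta\ell$, we get from \eqref{eq::three} that
\[
\sL(|p|^2)=\sL(|q|^2)
=2\gamma\zeta\int|h_1|^2+\frac{\zeta(\rho^2-1)}{\kappa}\int|h_2|^2
\ge\frac{2\gamma}5\int|q_1|^2\ge\frac14\int|q_1|^2 .
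\]
This proves (ii). If $p\in\cT_{K-1}$, then $p_1$ is orthogonal to
$q_1-p_1=-\eta t^{-K}-\eta't^K$. Hence $\int|q_1|^2\ge\int|p_1|^2$, which gives
(iii).
\end{proof}

\subsection{P\'olya's hierarchy as a face}
Fix $s,d\ge2$. Let $V=V_{s,d}$ be the set of all points
\[
\Bigl(z,\ u,\ \bigl(z^\beta,\ z^\beta u,\ z^\beta u^2,\
z^\beta u\psi(u)\bigr)_{\beta\in\N^s,\,|\beta|=d}\Bigr),
\qquad z\in\CC^s,\ \Vert z\Vert_2=1,\ u\in\cC,
\]
regarded as a subset of a real space by taking real and imaginary parts. It is
the graph of a polynomial map with rational coefficients over the product of a
sphere and $\cC$. So $V$ is a smooth compact real algebraic set, and its
rational points are dense. We view polynomials in
$\lambda=(|z_1|^2,\ldots,|z_s|^2)\in\Delta$ as functions on $V$. For $k\ge1$,
put
\[
\alpha_k=\frac1{N_{4k}N_{4k-1}}\le32^{-k}.
\]

\begin{prop}\label{prop::face}
Let $k\ge1$, and let $F,U\in\RR[\lambda]$ have degree at most $dk$.
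\begin{enumerate}[\upshape(i)]
\item If $\Bc_j(U)\ge0$ for all $|j|=dk$, then
$(\alpha_k+\psi)U\in\Sigma_k(V)$.
\item If $F+U\psi\in\Sigma_k(V)$, then there is a form $H(\lambda)$ of degree
$dk$ with nonnegative coefficients such that
$0\le F-H\le4(F-\alpha_kU)$ on $\Delta$.
\end{enumerate}
In particular, $(\alpha_k+\psi)U\in\Sigma_k(V)$ if and only if $\Bc_j(U)\ge0$
for all $|j|=dk$.
\end{prop}
\begin{proof}
Take $E$ and $\sL$ from Lemma~\ref{lem::circles} with $K=2k$.

(i) Let $|j|=dk$. By Lemma~\ref{lem::span}, $z^jE$ is a linear combination of
products of $k$ complex coordinates of $V$. Hence
$\lambda^j(\alpha_k+\psi)=\alpha_k|z^jE|^2\in\Sigma_k(V)$. Now use
\eqref{eq::bern}.

(ii) Write $F+U\psi=\sum_ip_i^2$ on $V$ with $\deg p_i\le k$. Expand each $p_i$
in monomials in the complex coordinates and their conjugates. The torus that
rotates $z_1,\ldots,z_s$ separately acts on each monomial by a character
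$\chi\in\ZZ^s$. Let $p_{i,\chi}$ collect the terms of $p_i$ with character
$\chi$. Averaging over the torus gives
\[
F+U\psi=\sum_{i,\chi}|p_{i,\chi}|^2.
\]
Call $\chi$ {\itshape extreme} if $\chi_1+\cdots+\chi_s=\pm dk$. A monomial has
an extreme character exactly when it is a product of $k$ coordinates from the
last block of $V$, or the conjugate of such a product. So for extreme $\chi$ we
have $|p_{i,\chi}|^2=\lambda^j|q(u)|^2$ with $|j|=dk$ and $q\in\cH_{2k}$. For
the other $\chi$, \eqref{eq::products} shows that
$p_{i,\chi}(z,\cdot)\in\cT_{2k-1}$ for every $z$.

Let $H$ be the mean over $u\in\cC_1$ of the sum of the terms with extreme
$\chi$. It is a form of degree $dk$ in $\lambda$ with nonnegative coefficients.
Since $\psi=0$ on $\cC_1$, the difference $F-H$ is the mean over $\cC_1$ of the
remaining terms. For fixed $z$, Lemma~\ref{lem::circles} therefore gives
\[
0\le F-H\le4\sum_{i,\chi}\sL\bigl(|p_{i,\chi}(z,\cdot)|^2\bigr)
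=4\sL(F+U\psi)=4(F-\alpha_kU).\qedhere
\]
\end{proof}

By (ii), the equation $F=\alpha_kU$ cuts out a face of the cone
$\{(F,U)\mid F+U\psi\in\Sigma_k(V)\}$, and this face is P\'olya's cone of degree
$dk$. We also record the case of constants $F\in\RR$ and $U\ge0$:
\begin{equation}\label{eq::scalar}
F+U\psi\in\Sigma_k(V)\iff F\ge\alpha_kU.
\end{equation}

\subsection{Relaxations that solve integer minimax problems}
Let $D\in\ZZ[J_1,\ldots,J_\sigma]$, and let $\Phi_1(J,v),\ldots,\Phi_L(J,v)$ be
real polynomials that are affine in $v\in\RR^r$. Fix $d\ge2$ larger than the
degrees in $J$ of $D^2$ and of all $\Phi_l$. Define
\[
\cJ_k=\{j\in\N^\sigma\mid|j|=k,\ D(j)=0\},\qquad
\varphi_k(v)=\max_{1\le l\le L}\ \max_{j\in\cJ_k}\ \Phi_l(j,v).
\]

\begin{theorem}\label{th::simulation}
Suppose that $\cJ_k\neq\emptyset$ for all large $k$. Then there is an LSIPP
problem in variables $x=(v,w)$ with the following properties.
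\begin{enumerate}[\upshape(i)]
\item Condition~\ref{con::std} holds, $S$ is a smooth real algebraic set,
$p^*=0$, and the optimal set is $[-1,1]^r\times\{0\}$.
\item For all large $k$, we have $0<p_k^{\sos}\le2^{-k}$, and every minimizer
of $(P_k)$ satisfies $\Vert w\Vert_\infty\le2^{-k}$.
\item For all large $k$, the map $(v,w)\mapsto v$ is a bijection from the
minimizers of $(P_k)$ onto the minimizers of $\varphi_k$ on $[-1,1]^r$.
\end{enumerate}
The data $G,b,c$ are rational and depend only on $r,L,\sigma,d$. The
coefficients of $a$ are affine functions, defined over $\QQ$, of those of $D^2$
and $\Phi_1,\ldots,\Phi_L$.
\end{theorem}
\begin{proof}
Put $s=\sigma d$ and $V=V_{s,d}$. We abbreviate $\nu=dk$ and $\alpha=\alpha_k$.

{\itshape Step 1: expressing $\varphi_k$ by Bernstein coefficients.}
Write $\Phi_l=\sum_{i=0}^rv_i\Phi_{l,i}(J)$ with $v_0=1$, and let
$|J|=J_1+\cdots+J_\sigma$. Using Lemma~\ref{lem::diag}, define
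\[
\Gamma=\sum_{i=1}^\sigma\sum_{h<h'}(\lambda_{i,h}-\lambda_{i,h'})^2,\qquad
\Xi=(|J|D^2)^\sharp,\qquad \Omega_{l,i}=(|J|\Phi_{l,i})^\sharp,
\]
\[
\Theta_l(v)=-\Gamma-\alpha\Xi+\alpha^2\sum_{i=0}^rv_i\Omega_{l,i},\qquad
m_k(v)=\max_l\max_{|j|=\nu}\Bc_j(\Theta_l(v)).
\]
By \eqref{eq::bern},
\[
\Bc_j(-\Gamma)=\frac{d-1}{\nu-1}
-\frac{1}{\nu(\nu-1)}\sum_i\sum_{h<h'}(j_{i,h}-j_{i,h'})^2.
\]
This equals $(d-1)/(\nu-1)$ at diagonal indices and is smaller by at least
$\nu^{-2}$ at all others. At a diagonal index $\tilde j$, the coefficient
$\Bc_{\tilde j}(\Xi)=kD(j)^2/\nu^{\underline d}$ vanishes if $j\in\cJ_k$ and is
at least $\nu^{-d}$ otherwise. All Bernstein coefficients of $\Xi$ and
$\Omega_{l,i}$ are bounded independently of $k$, and $\alpha\nu^d\to0$. So for
large $k$ and all $v\in[-1,1]^r$, the maximum defining $m_k(v)$ is attained at
some $\tilde j$ with $j\in\cJ_k$. Thus
\begin{equation}\label{eq::mk}
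m_k(v)=\frac{d-1}{\nu-1}+\frac{k\alpha^2}{\nu^{\underline d}}\,\varphi_k(v),
\qquad |m_k(v)|\le1 .
\end{equation}

{\itshape Step 2: the problem.}
Put $\Lambda=(s\,11^s)^d$ and fix $M\ge4$ with $2^{M-1}>\Lambda$. Consider an
array $\xi_{i,e}$, with $0\le i\le r+1$ and $0\le e\le M$, whose first column is
\[
\xi_{0,0}=1,\qquad \xi_{i,0}=v_i\ \ (1\le i\le r),\qquad \xi_{r+1,0}=\mu.
\]
The vector $w$ consists of $\mu$, the entries $\xi_{i,e}$ with $e\ge1$, and one
more variable $\tau$. For $e\in\{0,1\}$, set
\[
U_{l,e}=\xi_{r+1,e}+\xi_{0,e+1}\Gamma+\xi_{0,e+2}\Xi
-\sum_{i=0}^r\xi_{i,e+3}\Omega_{l,i}.
\]
We minimize $c^Tx=4\tau+\xi_{r+1,M}$ subject to the nonnegativity on $V$ of
\begin{align}
&1-\tau,\qquad\tau\pm\mu,\qquad1\pm\xi_{i,e}&&((i,e)\ne(0,0)),\label{eq::c1}\\
&\tau\pm\xi_{i,e+1}+(1\pm\xi_{i,e})\psi&&(0\le i\le r+1,\ 0\le e<M),\label{eq::c2}\\
&U_{l,1}+U_{l,0}\,\psi&&(1\le l\le L).\label{eq::c3}
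\end{align}
The two signs in \eqref{eq::c2} are equal. These functions are affine in $x$ and
do not involve $k$. Lemma~\ref{lem::merge} turns them into a single constraint.
For large $k$, a point is feasible for $(P_k)$ if and only if all the functions
\eqref{eq::c1}--\eqref{eq::c3} lie in $\Sigma_k(V)$. The claims about
$G,a,b,c$ are clear from the construction.

By \eqref{eq::c1}, the feasible set lies in $[-1,1]^m$. Let $\bar x$ be the
point with $\tau=1/2$, $\xi_{r+1,1}=1/4$ and all other variables zero. At
$\bar x$, every constraint function is at least $1/4$, so $\bar x$ is a Slater
point. Evaluating \eqref{eq::c2} where $\psi=0$ gives $|\xi_{i,e}|\le\tau$ for
$e\ge1$. So the objective is at least $3\tau\ge0$, and it vanishes only if
$w=0$. Conversely, $(v,0)$ is feasible for every $v\in[-1,1]^r$. This proves
(i).

{\itshape Step 3: a lower bound for $(P_k)$.}
Let $k$ be large, let $x$ be feasible for $(P_k)$, and put
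$\delta=\tau-\alpha$. Given \eqref{eq::c1}, the equivalence \eqref{eq::scalar}
shows that the functions \eqref{eq::c2} lie in $\Sigma_k(V)$ if and only if
\begin{equation}\label{eq::chain}
|\xi_{i,e+1}-\alpha\xi_{i,e}|\le\delta\qquad\text{for all $i$ and all $e<M$}.
\end{equation}
Hence $\delta\ge0$ and $|\xi_{i,e}-\alpha^e\xi_{i,0}|\le2\delta$. Put
$U_l^\circ=\mu-\alpha\Theta_l(v)$. There is then a constant $C$, independent of
$k$ and $x$, such that
\[
|U_{l,e}-\alpha^eU_l^\circ|\le C\delta\quad\text{on }\Delta,\qquad e\in\{0,1\}.
\]
In particular $|U_{l,1}-\alpha U_{l,0}|\le2C\delta$. Applying
Proposition~\ref{prop::face}(ii) to \eqref{eq::c3}, we obtain a form $H_l$ of
degree $\nu$ with nonnegative coefficients and
$|\alpha U_l^\circ-H_l|\le9C\delta$ on $\Delta$. By Lemma~\ref{lem::cond},
$\Bc_j(\alpha U_l^\circ)\ge-9C\Lambda^k\delta$ for all $l$ and all $|j|=\nu$.
That is,
\[
\alpha\bigl(\mu-\alpha m_k(v)\bigr)\ge-9C\Lambda^k\delta.
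\]
Since $\Lambda^k\alpha^{M-1}\to0$, we conclude that for large $k$
\begin{equation}\label{eq::lower}
\begin{aligned}
c^Tx&\ge4\alpha+2\delta+\alpha^M\mu\\
&\ge4\alpha+\alpha^{M+1}m_k(v)+(2-9C\Lambda^k\alpha^{M-1})\delta\\
&\ge4\alpha+\alpha^{M+1}m_k(v)+\delta.
\end{aligned}
\end{equation}

{\itshape Step 4: the minimizers.}
For $v\in[-1,1]^r$, define $x_k(v)$ by
\[
\tau=\alpha,\qquad\mu=\alpha m_k(v),\qquad\xi_{i,e}=\alpha^e\xi_{i,0}.
\]
By \eqref{eq::mk}, the constants \eqref{eq::c1} are nonnegative and
$\Vert w\Vert_\infty\le\alpha$. Also \eqref{eq::chain} holds. The function
\eqref{eq::c3} equals $(\alpha+\psi)U_l^\circ$, and $\Bc_j(U_l^\circ)\ge0$ for
all $|j|=\nu$. So $x_k(v)$ is feasible for $(P_k)$ by
Proposition~\ref{prop::face}(i). Its objective value is
$4\alpha+\alpha^{M+1}m_k(v)\in[3\alpha,5\alpha]$.

Suppose that a feasible point with the same $v$ has no larger value. Then
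$\delta=0$ by \eqref{eq::lower}. By \eqref{eq::chain}, it has
$\xi_{i,e}=\alpha^e\xi_{i,0}$ and value $4\alpha+\alpha^M\mu$, so
$\mu=\alpha m_k(v)$. Thus the point is $x_k(v)$. The minimizers of $(P_k)$ are
therefore exactly the points $x_k(v)$ for which $v$ minimizes $m_k$ on
$[-1,1]^r$. By \eqref{eq::mk}, this proves (ii) and (iii).
\end{proof}

\begin{example}
Take $r=1$, $\sigma=4$, $\Phi_1=-\Phi_2=2J_1v-J_2$ and
\[
D=(J_2+J_3-2J_1)^2+(J_1+J_3+J_4-J_1^2)^2.
\]
If $j\in\cJ_k$, then $k=j_1^2+j_2$ with $0\le j_2\le2j_1$, so
$j_1=\lfloor\sqrt k\rfloor$. For $k\ge9$ there is exactly one such $j$.
Theorem~\ref{th::simulation} yields an LSIPP problem with rational data for
which $(P_k)$ has, for large $k$, a unique minimizer, with
\[
v^{(k)}=\frac{k-\lfloor\sqrt k\rfloor^2}{2\lfloor\sqrt k\rfloor}.
\]
The minimizers sweep the segment $[0,1]$ again and again.\hfill$\square$
\end{example}

\subsection{Prescribing the sequence of minimizers}
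Let $W_0,W_1,\ldots$ be a standard numbering of the recursively enumerable
subsets of $\N^{r+4}$. We use two classical facts. By the
Davis--Putnam--Robinson--Matiyasevich theorem \cite{Mat}, there is an integer
polynomial $D_0$ such that, for every $e$,
\[
W_e=\{\omega\mid D_0(e,\omega,\eta)=0\text{ for some tuple $\eta$ of
nonnegative integers}\}.
\]
By Kleene's recursion theorem \cite[Chapter 11]{Rogers}, for every total
computable $h\colon\N\to\N$ there is an $e$ with $W_e=W_{h(e)}$.

\begin{theorem}\label{th::main}
For every $r\ge1$ there is a family of LSIPP problems $(P^\theta)$,
$\theta\in\RR$, in variables $x=(v,w)$, with fixed rational $G,b,c$ and with
$a\in\QQ[\theta,Y]^m$, that has the following properties.
\begin{enumerate}[\upshape(i)]
\item Each $(P^\theta)$ satisfies {\upshape(i)} and {\upshape(ii)} of
Theorem~\ref{th::simulation}.
\item For every sequence $\bar v^{(0)},\bar v^{(1)},\ldots$ of rational points
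of $[-1,1]^r$, there are $\theta\in\RR$ and integers $0\le k_0<k_1<\cdots$ such
that, for all large $k$, the relaxation $(P_k^\theta)$ has a unique minimizer
$x^{(k)}=(v^{(k)},w^{(k)})$, and
\[
v^{(k)}=\bar v^{(i)}\qquad\text{when }k_i\le k<k_{i+1}.
\]
\item If the sequence is computable, then $\theta$ can be taken to be an
integer, which is computable from a program for the sequence.
\end{enumerate}
\end{theorem}
\begin{proof}
We encode all sequences in one Diophantine equation and let $\theta$ select one
of them.

{\itshape Step 1: a forest.}
Number the rational points of the cube effectively by $1,2,\ldots$, and number
the programs in the same way. Consider a forest with two kinds of nodes $\pi$,
each carrying a rational point $v_\pi$ of the cube.
\begin{itemize}
\item A node of the first kind is a nonempty finite sequence of such points. Its
parent is obtained by deleting the last term, and $v_\pi$ is that term.
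Sequences of length one are roots.
\item A node of the second kind is a pair $(g,i)$ such that program number $g$
outputs such a point on each of the inputs $0,\ldots,i$. Its parent is
$(g,i-1)$, and $v_\pi$ is the output on $i$. The pairs $(g,0)$ are roots.
\end{itemize}
The nodes can be listed effectively, each once and after its parent.

{\itshape Step 2: records.}
Given $e\in\N$, we run through this list and output for each node a
{\itshape record} $\omega_\pi=(R,A,B,q_0,\ldots,q_r)\in\N^{r+4}$. Choose
$q_0\ge1$ and $q_1,\ldots,q_r$ with $v_\pi=(q_i/q_0-1)_{i=1}^r$. If $\pi$ is a
root, put $R=2q_0+1$. If $\pi$ has parent $\pi'$, compute
\[
\size(\omega_{\pi'}):=\min\{|\omega_{\pi'}|+|\eta|\ :\ D_0(e,\omega_{\pi'},\eta)=0\}
\]
by exhaustive search, and put
\begin{equation}\label{eq::R}
R=\max\{2q_0+1,\ 2\size(\omega_{\pi'})+2\}.
\end{equation}
The numbers $A\ge1$ and $B$ will determine two intervals
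\[
I_\pi=\{\theta:|A\theta-B|\le1\}\ \subset\ I^+_\pi=\{\theta:|A\theta-B|<R\}.
\]
For $\pi=(g,i)$, take $A=R$ and $B=3gR$, so that $3g\in I_\pi$ and
$I^+_\pi=(3g-1,3g+1)$. For $\pi$ of the first kind, let $[\theta_0,\theta_0+\epsilon]$
be $I_{\pi'}$, or $[0,1]$ if $\pi$ is a root, and let $v_\pi$ be the $i$-th
rational point. Choose $A$ and $B$ such that
\begin{equation}\label{eq::slot}
I^+_\pi\subset(\theta_0+2^{-i}\epsilon,\ \theta_0+2^{1-i}\epsilon).
\end{equation}
It suffices to let $B/A$ be the midpoint of this interval, with $A$ large.

This procedure stalls if one of its searches fails. In any case it enumerates a
set $W_{h(e)}$, where $h$ is total and computable. Fix $e$ with $W_e=W_{h(e)}$.
For this $e$ every search succeeds, because the record $\omega_{\pi'}$ has
already been output and so belongs to $W_e$. Hence every node receives a record,
and $W_e$ is exactly the set of records.

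{\itshape Step 3: the family.}
Let $J$ consist of the variables $\omega=(R,A,B,q_0,\ldots,q_r)$, the variables
$\eta$ and one slack variable. Apply Theorem~\ref{th::simulation} to
$D(J)=D_0(e,\omega,\eta)$ and the $2r$ polynomials
\[
R-(A\theta-B)^2\pm\bigl(q_0(v_i+1)-q_i\bigr),\qquad i=1,\ldots,r,
\]
with $d$ independent of $\theta$. Because of the slack variable, the tuples
$\omega$ occurring in $\cJ_k$ are the records of size at most $k$. So
$\cJ_k\ne\emptyset$ for large $k$, and we obtain a family satisfying (i).
Moreover,
\[
\varphi_k(v)=\max_{\size(\omega_\pi)\le k}\Psi_\pi(v),\qquad
\Psi_\pi(v):=R-(A\theta-B)^2+q_0\Vert v-v_\pi\Vert_\infty,
\]
where $R,A,B,q_0$ are the entries of $\omega_\pi$.

{\itshape Step 4: selecting a branch.}
The initial segments of the given sequence form a branch $\pi_0,\pi_1,\ldots$ of
the first kind. By \eqref{eq::slot}, the compact intervals $I_{\pi_i}$ are
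nested, so they share a point $\theta\in[0,1]$. The intervals $I^+_\pi$ of the
first kind decrease along branches, and they are disjoint for distinct siblings
and for distinct roots. Those of the second kind miss $[0,1]$. Hence
\begin{equation}\label{eq::select}
\theta\in I_{\pi_i}\ \text{ for all }i,\qquad
\theta\notin I^+_\pi\ \text{ for all nodes $\pi$ off the branch}.
\end{equation}
If program number $g$ computes the sequence, we take instead $\pi_i=(g,i)$ and
$\theta=3g$. Then \eqref{eq::select} holds again.

Let $v\in[-1,1]^r$. For a node off the branch, $R\ge2q_0+1$ gives
$\Psi_\pi(v)\le R-R^2+2q_0\le0$. For a node on the branch,
\[
0<R-1\le\Psi_\pi(v)\le R+2q_0\le2\size(\omega_\pi).
\]
By \eqref{eq::R}, it follows that $\Psi_{\pi_{i+1}}(v)>\Psi_{\pi_i}(v)$, and that
the integers $k_i:=\size(\omega_{\pi_i})$ are strictly increasing. So
$\varphi_k=\Psi_{\pi_i}$ on the cube when $k_i\le k<k_{i+1}$. The only minimizer
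of this function is $v_{\pi_i}=\bar v^{(i)}$. Now (ii) and (iii) follow from
Theorem~\ref{th::simulation}(iii).
\end{proof}

Under Condition~\ref{con::std}, the cluster points of any sequence of minimizers
of $(P_k)$ form a nonempty closed subset of the optimal set. In the family above
there is no other restriction.

\begin{cor}\label{cor::cluster}
Each of the following occurs for some $\theta\in\RR$ for which $(P_k^\theta)$ has
a unique minimizer $x^{(k)}$ for all large $k$.
\begin{enumerate}[\upshape(i)]
\item The set of cluster points of $(x^{(k)})$ is any prescribed nonempty closed
subset of the optimal set $[-1,1]^r\times\{0\}$.
\item $x^{(k)}\to0$, but $\Vert x^{(k)}\Vert_\infty\ge\varepsilon_k$ for all
large $k$, where $\varepsilon_k\to0$ is any prescribed sequence.
\end{enumerate}
\end{cor}
\begin{proof}
Recall that $w^{(k)}\to0$. Every nonempty closed subset of the cube is the set of
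cluster points of a sequence of rational points of the cube, which gives (i).
For (ii), choose $\bar v^{(i)}\to0$ with
$\Vert\bar v^{(i)}\Vert_\infty\ge\sup_{k\ge i}\varepsilon_k$ for large $i$, and
note that $k\ge k_i$ implies $k\ge i$.
\end{proof}

\begin{remark}
Convergence can be restored by changing the relaxation, by the usual Tikhonov
argument. Assume Condition~\ref{con::std}, and let $x^\circ$ be the optimal
solution of least Euclidean norm. By \cite{BM}, for some $\epsilon\in(0,1)$,
adding a constant of size $O(k^{-\epsilon})$ to $a^Tx^\circ+b$ gives an element
of $\Qm_k(G)$. Mixing $x^\circ$ with a Slater point therefore gives a feasible
point of $(P_k)$ within $O(k^{-\epsilon})$ of $x^\circ$. Let $\hat x_k$ minimize
$c^Tx+\Vert x\Vert_2^2/\log k$ over the feasible set of $(P_k)$, up to an error
$1/k$. Then
\[
c^T\hat x_k-p^*+\frac{\Vert\hat x_k\Vert_2^2-\Vert x^\circ\Vert_2^2}{\log k}
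\le O(k^{-\epsilon}).
\]
So every cluster point is optimal and has norm at most $\Vert x^\circ\Vert_2$.
Hence $\hat x_k\to x^\circ$.
\end{remark}

\section{Some extensions}\label{sec::ext}
In this section, we describe what remains true for rational data, and we carry
the construction over to approximation problems.

\subsection{Problems with rational data}
A point is {\itshape limit computable} if it is the limit of a computable
sequence of rational points. Suppose that an LSIPP problem has rational data and
that $(P_k)$ has a unique minimizer $x^{(k)}$ for large $k$. By Tarski's decision
procedure, $x^{(k)}$ can then be computed from $k$ to any accuracy. So its limit,
if it exists, is limit computable. This necessary condition is sharp.

\begin{cor}\label{cor::rational}
Consider the integers $\theta$ for which $(P_k^\theta)$ has a unique minimizer
$x^{(k)}$ for all large $k$. For these $\theta$ all data are rational, and the
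following holds.
\begin{enumerate}[\upshape(i)]
\item The points that occur as $\lim_kx^{(k)}$ are exactly the limit computable
points of the optimal set.
\item For some such $\theta$, the sequence $(x^{(k)})$ converges to a
noncomputable point $x^*$. No computable sequence of rationals tending to zero
bounds $\Vert x^{(k)}-x^*\Vert_\infty$ for all large $k$.
\item No algorithm decides, given such a $\theta$, whether $(x^{(k)})$
converges.
\end{enumerate}
\end{cor}
\begin{proof}
Part (i) follows from the preceding observation and
Theorem~\ref{th::main}(iii), after projecting the given rational sequence onto
the cube. By Specker's theorem \cite{Specker}, the cube contains a limit
computable point that is not computable. A computable error bound would allow us
to compute this point from the $x^{(k)}$, which proves (ii). For (iii), take a
Turing machine. Let $\bar v^{(i)}=0$ if it halts within $i$ steps, and
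$\bar v^{(i)}=((-1)^i,0,\ldots,0)$ otherwise. From the machine we can compute a
corresponding integer $\theta$, and $(x^{(k)})$ converges if and only if the
machine halts.
\end{proof}

\subsection{Chebyshev approximation}
One of the applications in \cite{GS} is the problem
\begin{equation}\label{eq::cheb}
\min_{x\in\RR^m}\ \max_{y\in S}\ |a(y)^Tx+b(y)|,
\end{equation}
whose $k$-th relaxation is
\begin{equation}\label{eq::chebk}
\min_{x_0\in\RR,\ x\in\RR^m}\ x_0\quad\text{s.t.}\quad
x_0\pm(a(Y)^Tx+b(Y))\in\Qm_k(G).
\end{equation}
This special form does not improve the behavior of the minimizers.

\begin{prop}\label{prop::cheb}
For each problem $(P)$ constructed in Theorem~\ref{th::simulation}, there is a
problem \eqref{eq::cheb}, on a smooth compact real algebraic set with Archimedean
$\Qm(G)$, that has the same optimal set. For large $k$, the $x$-parts of the
minimizers of \eqref{eq::chebk} are exactly the minimizers of $(P_k)$. Its data
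are rational if those of $(P)$ are.
\end{prop}
\begin{proof}
Let $f_1(x),\ldots,f_T(x)$ be the functions \eqref{eq::c1}--\eqref{eq::c3} on
$V$, and put $f_0=0$. Choose an integer $C$ such that $2C>17f_l(x)$ on $V$ for
all $l$ and all $x\in[-1,1]^m$. Applying Putinar's theorem at the vertices of
this cube, we get $2C-17f_l(x)\in\Sigma_k(V)$ for all these $l,x$ and all large
$k$. Use Lemma~\ref{lem::merge} to merge the functions
\[
e_l(x)=17f_l(x)-c^Tx-C,\qquad l=0,\ldots,T,
\]
into the error function of \eqref{eq::cheb}. For large $k$, the constraints of
\eqref{eq::chebk} say that $x_0\pm e_l(x)\in\Sigma_k(V)$ for all $l$. If $x$ is a
minimizer of $(P_k)$, they hold with $x_0=C+p_k^{\sos}$, because
$p_k^{\sos}\ge0$.

Conversely, let $(x_0,x)$ be feasible for \eqref{eq::chebk}, and put
$\eta=x_0-C-c^Tx$. Then $\eta+17f_l(x)\in\Sigma_k(V)$ for all $l$, and $l=0$
gives $\eta\ge0$. The Slater point $\bar x$ has $c^T\bar x=2$, and
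$f_l(\bar x)-1/8\in\Sigma_k(V)$ for $l\ge1$ by \eqref{eq::scalar}. Hence, with
$\epsilon=8\eta/17$, the point $(x+\epsilon\bar x)/(1+\epsilon)$ is feasible for
$(P_k)$. This gives $c^Tx+2\epsilon\ge p_k^{\sos}$, that is,
\[
x_0\ge C+p_k^{\sos}+\eta/17.
\]
So $x_0=C+p_k^{\sos}$ forces $\eta=0$, and then $x$ is a minimizer of $(P_k)$.
The same argument, with the cone of nonnegative functions in place of
$\Sigma_k(V)$ and $p^*=0$ in place of $p_k^{\sos}$, identifies the optimal sets.
\end{proof}

Consequently, all the behaviors in Corollaries~\ref{cor::cluster} and
\ref{cor::rational} also occur for the approximations computed by
\eqref{eq::chebk}.

\section{Conclusion}\label{sec::con}
The subsequential convergence of minimizers obtained in \cite{GS} cannot be
improved under Condition~\ref{con::std}, even if the index set is smooth, the
optimal values converge exponentially fast, and every relaxation of large order
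has a unique minimizer. Up to repetitions and an exponentially small error, the
minimizers can follow any rational sequence in the optimal set, and any
computable one if the data are required to be rational. Our construction uses a
disconnected index set. We do not know whether the minimizers can diverge in this
way on a ball or a box with its standard description.

\begin{thebibliography}{99}
\bibitem{BM} L. Baldi and B. Mourrain, On the effective Putinar's
Positivstellensatz and moment approximation, \emph{Math. Program.} 200 (2023),
71--103.
\bibitem{Opt} A. Taveira Blomenhofer, S. Gribling, D. Henrion, M. Korda,
P. Kumar, V. Magron, L. Slot, L. F. Vargas and J. Vera, Optimal degree bounds
for sum-of-squares representations, arXiv:2610.24638.
\bibitem{BP} J. Bolte and E. Pauwels, Curiosities and counterexamples in smooth
convex optimization, \emph{Math. Program.} 195 (2022), 553--603.
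\bibitem{CD} D. W. Catlin and J. P. D'Angelo, A stabilization theorem for
Hermitian forms and applications to holomorphic mappings, \emph{Math. Res. Lett.}
3 (1996), 149--166.
\bibitem{Descloux} J. Descloux, Approximations in $L^p$ and Chebyshev
approximations, \emph{J. Soc. Indust. Appl. Math.} 11 (1963), 1017--1026.
\bibitem{GM} L. Gamertsfelder and B. Mourrain, The effective countable
generalized moment problem, arXiv:2501.09385.
\bibitem{GGK} J. C. Gilbert, C. C. Gonzaga and E. Karas, Examples of ill-behaved
central paths in convex optimization, \emph{Math. Program.} 103 (2005), 63--94.
\bibitem{GS} F. Guo and X. Sun, Semidefinite programming relaxations for linear
semi-infinite polynomial programming, arXiv:1509.06394.
\bibitem{HKR} M. Halick\'a, E. de Klerk and C. Roos, On the convergence of the
central path in semidefinite optimization, \emph{SIAM J. Optim.} 12 (2002),
1090--1099.
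\bibitem{Henrion} D. Henrion, Solving Stengle's example in rational arithmetic:
exact values of the moment-SOS relaxations, arXiv:2512.19141.
\bibitem{HNY} L. Huang, J. Nie and Y.-X. Yuan, Finite convergence of Moment-SOS
relaxations with non-real radical ideals, arXiv:2309.15398.
\bibitem{Lasserre} J. B. Lasserre, A semidefinite programming approach to the
generalized problem of moments, \emph{Math. Program.} 112 (2008), 65--92.
\bibitem{Mat} Yu. V. Matiyasevich, \emph{Hilbert's Tenth Problem}, MIT Press,
1993.
\bibitem{NS} J. Nie and M. Schweighofer, On the complexity of Putinar's
Positivstellensatz, \emph{J. Complexity} 23 (2007), 135--150.
\bibitem{Plaumann} D. Plaumann, Sums of squares on reducible real curves,
\emph{Math. Z.} 265 (2010), 777--797.
\bibitem{PR} V. Powers and B. Reznick, A new bound for P\'olya's theorem with
applications to polynomials positive on polyhedra, \emph{J. Pure Appl. Algebra}
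164 (2001), 221--229.
\bibitem{Putinar} M. Putinar, Positive polynomials on compact semi-algebraic
sets, \emph{Indiana Univ. Math. J.} 42 (1993), 969--984.
\bibitem{Rogers} H. Rogers, Jr., \emph{Theory of Recursive Functions and
Effective Computability}, McGraw-Hill, 1967.
\bibitem{Schlosser} C. Schlosser, Convergence rate for linear
minimizer-estimators in the moment-sum-of-squares hierarchy, arXiv:2502.18370.
\bibitem{STL} C. Schlosser, M. Tacchi and A. Lazarev, Convergence rates for the
moment-SoS hierarchy, arXiv:2402.00436.
\bibitem{Schweighofer} M. Schweighofer, Optimization of polynomials on compact
semialgebraic sets, \emph{SIAM J. Optim.} 15 (2005), 805--825.
\bibitem{Specker} E. Specker, Nicht konstruktiv beweisbare S\"atze der Analysis,
\emph{J. Symbolic Logic} 14 (1949), 145--158.
\end{thebibliography}
\end{document}
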